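# A short derivation of the bias and variance in circular regression with error-in-covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woolsey and Huang (2025) stated bias and variance expansions for three local linear estimators of a circular regression function with an error-prone covariate. We derive such expansions from two elementary lemmas, by treating the angular error as a bounded function of a few sample means. The original theorems cannot be proved verbatim. Of their ten assertions, we prove three as stated, refute five, and show that two concern an estimator that need not exist. For the deconvoluting kernel estimator we obtain the whole result once one spurious term is deleted. For the other two estimators we prove corrected results, under restrictions or modifications that we specify.

**MSC2020 subject classifications:** Primary 62G08; secondary 62H11.

**Keywords and phrases:** Circular response, deconvolution, delta method, measurement error.

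## 1. Introduction

Wind directions, animal headings and times of day take values on a circle, and their mean is the direction of an averaged unit vector [9]. Di Marzio et al. [5] accordingly estimated a circular regression function by smoothing the sine and cosine of the response. A recent extension to mixed covariates is given in [7].

When the covariate is measured with error, the kernel can be replaced by the deconvoluting kernel of Stefanski and Carroll [13]. Delaigle et al. [3] extended this device to local polynomials, while Huang and Zhou [8] deconvolved the naive fit instead. For circular responses, Di Marzio et al. [4] studied a local constant estimator, and Nguyen and Pham Ngoc [10] obtained adaptive risk bounds. Woolsey and Huang [15] introduced three local linear estimators: the deconvoluting kernel (DK), complex error (CE) and one-step correction (OS) estimators. Their main results, Theorems 4.1 and 4.2, give the conditional bias and variance of each. The derivation takes about thirty pages and involves moments of products of up to four deconvoluting kernels. We know of no other proof.

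Our proof never expands the moments of the local linear weights. The angular error is a bounded function of sample means, so a Taylor expansion about their conditional mean gives its bias and variance, with controlled remainders. This form of the delta method is classical; see Cramér [2, Section 27.7] and Oehlert [12]. The kernel limits we need go back to Fan [6] and to [3]. We prove both ingredients and use no result of [15].

Parts of the theorems in [15] are false, so we state our scope at the outset.

- **DK** is treated unchanged, for both classes of errors and all the bandwidths allowed in [15].
- **CE** is treated unchanged on a smaller range of bandwidths. A pooled version is treated on the full range.
- **OS** is treated on the full range after localizing one term, because the original estimator need not exist. For Laplace errors the localization changes nothing.

Sections 2 and 3 define the estimators. Section 4 states the results and compares them with [15], and Section 5 lists what remains open. The proofs are in the appendices.

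## 2. Local linear circular-linear regression

### 2.1. The circular mean function

Let $(\Theta_j,X_j)$, $j=1,\dots,n$, be independent copies of $(\Theta,X)\in[-\pi,\pi)\times\mathbb R$, where $X$ has density $f$. Put $m_1(y)=\mathbb E(\sin\Theta\mid X=y)$, $m_2(y)=\mathbb E(\cos\Theta\mid X=y)$ and $m=\operatorname{atan2}[m_1,m_2]$. Fix a point $x$ and rotate the circle by setting
$$\vartheta=\Theta-m(x),\qquad Y=e^{i\vartheta},\qquad r(y)=\mathbb E(Y\mid X=y).$$
Then $\rho=r(x)=\{m_1^2(x)+m_2^2(x)\}^{1/2}$ is real.

For real weights $\omega_j$, the estimator $\hat m=\operatorname{atan2}[\sum\omega_j\sin\Theta_j,\sum\omega_j\cos\Theta_j]$ has angular error $\arg\hat G$, where $\hat G=\sum\omega_jY_j$. We write $\operatorname{Bias}(\hat m\mid\mathbf X)$ and $\operatorname{Var}(\hat m\mid\mathbf X)$ for the mean and variance of this error given $\mathbf X=(X_1,\dots,X_n)$. The error may be assigned any angle where it is undefined. We use only that $\arg$ is bounded and equals $\operatorname{Im}\log$ near the positive real axis. The results therefore also hold for the unreduced difference $\hat m-m(x)$ when $m(x)\ne\pm\pi$.

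### 2.2. Local linear estimators

For a kernel $K$ and bandwidth $h$, let $K_\ell(u)=u^\ell K(u)$, $\mu_\ell=\int K_\ell$ and $K_{\ell,h}(u)=K_\ell(u/h)/h$. Given real numbers $k_{\ell j}$, define
$$S_\ell=\frac1n\sum_jk_{\ell j}\quad(\ell=0,1,2),\qquad T_\ell=\frac1n\sum_jY_jk_{\ell j}\quad(\ell=0,1),\qquad D=S_0S_2-S_1^2 .$$
Let $V\in\mathbb R^7$ list the $S_\ell$ and the real and imaginary parts of the $T_\ell$. Each coordinate has the form $n^{-1}\sum_j\alpha_jk_{\ell j}$, with $\alpha\in\{1,\cos\vartheta,\sin\vartheta\}$. The local linear fit is
$$\Psi(V)=\frac{T_0S_2-T_1S_1}{D}=\sum_j\omega_jY_j,\qquad \omega_j=\frac{k_{0j}S_2-k_{1j}S_1}{nD}. \tag{1}$$
The error-free estimator of [5] takes $k_{\ell j}=K_{\ell,h}(X_j-x)$. We will also use the identity
$$S_0\Psi=T_0-R,\qquad R=\frac{S_1(T_1S_0-T_0S_1)}{D}. \tag{2}$$

## 3. Estimators with error-in-covariate

We observe $W_j=X_j+U_j$ in place of $X_j$. The $U_j$ are independent copies of an error $U$ with known law, and are independent of all $(\Theta_j,X_j)$. Write $\phi_U$ for the characteristic function of $U$, and $\phi_A(t)=\int e^{itw}A(w)\,dw$ for a function $A$.

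### 3.1. The deconvoluting kernel estimator

Following [3], let
$$K_{U,\ell}(u)=\frac1{2\pi}\int e^{-itu}\frac{\phi_{K_\ell}(t)}{\phi_U(-t/h)}\,dt,\qquad K_{U,\ell,h}(u)=\frac1hK_{U,\ell}\Big(\frac uh\Big), \tag{3}$$
where $\phi_{K_\ell}=i^{-\ell}\phi_K^{(\ell)}$. These functions are real. From now on, undecorated $S_\ell$, $T_\ell$ and $V$ use $k_{\ell j}=K_{U,\ell,h}(W_j-x)$. The estimator $\hat m_{\rm DK}$ corresponds to
$$\hat G_{\rm DK}=T_0S_2-T_1S_1 .$$

### 3.2. The complex error estimator

Let $U\sim N(0,\sigma_u^2)$, and generate independent standard normal variables $Z_{jb}$ for $j\le n$ and $b\le B$. Form $V^{(b)}\in\mathbb C^7$ by using $k_{\ell j}=K_{\ell,h}(W_j+i\sigma_uZ_{jb}-x)$ in each of the seven averages. As in [15, Section 6.1], real parts of the weights are taken. Thus $\Psi=\sum_j(\operatorname{Re}\omega_j)Y_j$, which is a smooth function on $\mathbb C^7=\mathbb R^{14}$ wherever $D\neq0$.

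The estimator $\hat m_{\rm CE}$ of [15] and its pooled version $\hat m_{\rm CP}$ correspond to
$$\hat G_{\rm CE}=\frac1B\sum_b\Psi(V^{(b)}),\qquad \hat G_{\rm CP}=\Psi\Big(\frac1B\sum_bV^{(b)}\Big).$$
Pooling before solving follows the Monte Carlo corrected score method [11].

### 3.3. The one-step correction estimator

Let $S_\ell^*(w)$, $T_\ell^*(w)$, $D^*(w)$ and $R^*(w)$ use the naive values $k_{\ell j}=K_{\ell,h}(W_j-w)$. By (2), the naive fit times the kernel density estimate is $T_0^*-R^*$. The estimator in [15] applies to this product the transform
$$\mathcal T_U(A)(x)=\frac1{2\pi}\int e^{-itx}\frac{\phi_A(t)}{\phi_U(t)}\,dt. \tag{4}$$
Since
$$\phi_{T_\ell^*}(t)=\phi_{K_\ell}(-ht)\,\frac1n\sum_jY_je^{itW_j}, \tag{5}$$
a change of variable gives $\mathcal T_U(T_0^*)(x)=T_0$, as noted in [8].

The transform of $R^*$ need not exist (Proposition 3), so we localize it. Fix a smooth function $\chi$ that equals one near $x$ and has compact support in $\{f_W>0\}$, where $f_W$ is the density of $W$. Let $\Lambda A$ be (4) with the integral restricted to a set $I$. We take $I=\mathbb R$ for ordinary smooth errors and a fixed compact symmetric interval for super smooth errors. A compact frequency set also appears in [8] and [15, Appendix F]. Our $\hat m_{\rm OS}$ corresponds to
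$$\hat G_{\rm OS}=T_0-\Lambda(\chi R^*).$$
If $1/\phi_U$ is a polynomial, as for Laplace errors, then $\mathcal T_U$ is a differential operator and $\chi$ has no effect. In that case this is the estimator of [15] whenever the latter exists.

## 4. Asymptotic analysis

### 4.1. Conditions and notations

We always assume the following regularity, most of which is left implicit in [15].

**Condition R.** The kernel is continuous and even, with $\int(1+u^2)|K|<\infty$, $\mu_0=1$ and $\mu_2>0$. The function $\phi_U$ has no zeros. The density $f$ is bounded, and is positive and differentiable at $x$. The functions $m_1,m_2$ are twice differentiable at $x$, and $\rho>0$.

We also assume one of the next two conditions. Given Condition R, each follows from the corresponding hypotheses in [15].

**Condition O (ordinary smooth).** For some $\beta>1$ and $c>0$, $t^\beta\phi_U(t)\to c$ as $t\to\infty$. Also $(1+|t|)^\beta\phi_K^{(\ell)}\in L^1\cap L^2$ for $\ell=0,1,2$.

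**Condition S (super smooth).** For positive $d_0,d_1,\beta,\gamma$, real $\beta_0,\beta_1$ and all large $|t|$,
$$d_0|t|^{\beta_0}e^{-|t|^\beta/\gamma}\le|\phi_U(t)|\le d_1|t|^{\beta_1}e^{-|t|^\beta/\gamma}.$$
Also $\phi_K$ is supported on $[-1,1]$.

The bias of OS involves deconvolved second derivatives. For that estimator only, we add the following.

**Condition F.** $\int t^2(|\phi_f|+|\phi_{rf}|)\,dt<\infty$.

With $\beta_2=\beta_0\mathbf 1\{\beta_0<1/2\}$, set
$$v=\frac1{nh^{1+2\beta}},\ \ \kappa=\beta\quad\text{under O};\qquad v=\frac{\exp(2h^{-\beta}/\gamma)}{nh^{1-2\beta_2}},\ \ \kappa=0\quad\text{under S}.$$
The bandwidth assumption of [15] is that $h\to0$ and $v\to0$. It implies
$$nh^3\to\infty,\qquad (nh^{2\kappa})^{-1}=o(v),\qquad (nh^{2+\kappa})^{-1}=o(v). \tag{6}$$

In both cases $\phi_U$ is integrable, so $U$ has a bounded continuous density $f_U$. For a bounded function $\alpha$ of $\Theta$, write
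$$\langle\alpha\rangle=\mathbb E\{\alpha f_U(x-X)\}=f_W(x)\,\mathbb E(\alpha\mid W=x).$$
Let $r^*(w)=\mathbb E(Y\mid W=w)$, $g^*=r^*f_W=(rf)*f_U$ and $P=f_W'\,r^{*\prime}$. Under Condition O, let
$$\eta(k,\ell)=\frac{i^{-k-\ell}}{2\pi c^2}\int|t|^{2\beta}\phi_K^{(k)}(t)\phi_K^{(\ell)}(-t)\,dt .$$
With functions evaluated at $x$, the constants in the expansions are
$$\lambda_{\rm LL}=\frac{\mu_2}2\Big\{m''+2m'\,\frac{m_1m_1'+m_2m_2'}{\rho^2}\Big\},\qquad \lambda_{\rm OS}=\frac{\mu_2}{2\rho f}\operatorname{Im}\{(rf)''-2\Lambda(\chi P)\},$$
$$\lambda_0=-\frac{\eta(0,0)\langle\sin\vartheta\cos\vartheta\rangle}{\rho^2f^2},\qquad \lambda_1=-\frac{\eta(1,1)\langle\sin\vartheta\rangle}{\mu_2\rho f^2},\qquad \tau^2=\frac{\eta(0,0)\langle\sin^2\vartheta\rangle}{\rho^2f^2}.$$
The letter $C$ denotes constants that do not depend on $n$ or $h$.

### 4.2. Asymptotic results

**Theorem 1.** *Assume Condition R, $h\to0$ and $v\to0$. For OS assume also Condition F. Under Condition O,*

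*(i)* $\operatorname{Bias}(\hat m_{\rm DK}\mid\mathbf X)=\lambda_{\rm LL}h^2+(\lambda_0+\lambda_1)v+o_p(h^2+v)$;

*(ii)* $\operatorname{Bias}(\hat m_{\rm OS}\mid\mathbf X)=\lambda_{\rm OS}h^2+\lambda_0v+o_p(h^2+v)$.

*Under Condition S,*

*(iii)* $\operatorname{Bias}(\hat m_{\rm DK}\mid\mathbf X)=\lambda_{\rm LL}h^2+o_p(h^2)+O_p(v)$;

*(iv)* $\operatorname{Bias}(\hat m_{\rm OS}\mid\mathbf X)=\lambda_{\rm OS}h^2+o_p(h^2)+O_p(v)$;

*(v) if $U\sim N(0,\sigma_u^2)$, so that $v=\exp(\sigma_u^2/h^2)/(nh)$, and $B/n$ tends to a positive constant, then (iii) holds for $\hat m_{\rm CP}$. If in addition*
$$\liminf h^2\log n>4\sigma_u^2, \tag{7}$$
*then $\operatorname{Bias}(\hat m_{\rm CE}\mid\mathbf X)=\lambda_{\rm LL}h^2+o_p(h^2)$.*

**Theorem 2.** *In the setting of Theorem 1,*

*(i) under Condition O, $\hat m_{\rm DK}$ and $\hat m_{\rm OS}$ have conditional variance $\tau^2v+o_p(v)$;*

*(ii) under Condition S, they have conditional variance $O_p(v)$;*

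*(iii) in case (v), $\operatorname{Var}(\hat m_{\rm CP}\mid\mathbf X)=O_p(v)$, and under (7), $\operatorname{Var}(\hat m_{\rm CE}\mid\mathbf X)=O_p(h^6)$.*

The coefficient of $h^2$ for OS in [15] is $\mu_2\operatorname{Im}\mathcal T_U(M)(x)/\{2\rho f(x)\}$, where $M=r^*f_W''+r^{*\prime\prime}f_W=g^{*\prime\prime}-2P$. Since $\mathcal T_U(g^{*\prime\prime})=(rf)''$, this is $\lambda_{\rm OS}$ with the localization removed. The two agree when $1/\phi_U$ is a polynomial. Appendix D.3 recovers the coefficient of [15] for other errors by letting $\chi$ and $I$ expand slowly.

### 4.3. Comparisons with the original statements

We read the remainders $o(h^2)$ in [15] as $o_p(h^2)$, since conditional moments are random. Let $m_1^*,m_2^*,\xi_1^*,\xi_2^*,\psi^*$ be the means of $\sin\Theta$, $\cos\Theta$, $\sin^2\Theta$, $\cos^2\Theta$, $\sin\Theta\cos\Theta$ given $W=x$. The angle subtraction formulas translate our constants into that notation:
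$$\begin{aligned}
\rho\langle\sin\vartheta\rangle&=f_W\,(m_1^*m_2-m_1m_2^*),\\
\rho^2\langle\sin^2\vartheta\rangle&=f_W\,(m_1^2\xi_2^*+m_2^2\xi_1^*-2m_1m_2\psi^*),\\
\rho^2\langle\sin\vartheta\cos\vartheta\rangle&=f_W\,\{m_1m_2(\xi_1^*-\xi_2^*)+(m_2^2-m_1^2)\psi^*\}.
\end{aligned}$$
The ten assertions then stand as follows.

| Assertion in Theorems 4.1 and 4.2 of [15] | Status |
|---|---|
| DK variance under O and S; DK bias under S | Proved as stated |
| DK bias under O | False; true after deleting $\eta(0,2)$ |
| OS bias and variance under O | False; the coefficients of $v$ are $\lambda_0$ and $\tau^2$ |
| CE bias and variance | False; the additional $h^2$ terms are spurious |
| OS bias and variance under S | The estimator need not exist; proved after localization |

**Example 1 (DK and OS).** Take $X\sim N(0,1)$, $\Theta=1-e^{-X^2}$, $x=0$, Laplace errors, the Gaussian kernel and $h=n^{-1/6}$. Then $v=h$, so terms of order $v$ dominate $h^2$.

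The original OS estimator exists here. Indeed, $R^*/S_1^*$ is a weighted average of pairwise slopes, with weights proportional to exponentials of affine functions of $w$. All its derivatives are bounded, so $R^*$ is a Schwartz function.

At $x=0$ we have $m=m_1=0$ and $m_2=1$. Since $0<\Theta<1$ almost surely and $\cos1>1/2$, we also have $m_1^*>0$ and $2\psi^*>m_1^*\ge m_1^*m_2^*$. Three claims of [15] now conflict with Theorems 1 and 2.

- Its DK bias has the extra term $v\,\eta(0,2)f_Wm_1^*/(\mu_2f^2)$, and $\eta(0,2)=-9/(16\sqrt\pi c^2)\neq0$.
- In units of $v\,\eta(0,0)f_W/f^2$, its OS bias is $\psi^*-m_1^*m_2^*$. The true value is $-\psi^*$, which is strictly smaller.
- In the same units, its OS variance is $\xi_1^*-m_1^{*2}$. The true value is $\xi_1^*$.

**Example 2 (CE).** Take $X\sim N(0,1)$, $\Theta=X+\pi/8\pmod{2\pi}$, $x=0$ and $h=(\log n)^{-1/4}$. Then $v=o(h^2)$ and (7) holds. The bias and the variance stated in [15] both reduce to $-\mu_2h^2/2+o_p(h^2)$. A variance cannot be negative, and Theorem 1(v) shows that the bias is $o_p(h^2)$.

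The derivation in [15] assumes that the weights in (1) are entire functions of the covariates, which never holds. If one scaled covariate $(X_1-x)/h$ equals $u+\varepsilon$ and all others equal $u$, where $uK(u)\ne0$, then $\omega_1=-u/\varepsilon$ for small $\varepsilon\ne0$.

The next result concerns the kernel used in the simulations of [15]. It meets the kernel requirements of both Conditions O and S.

**Proposition 3.** *Let $\phi_K(t)=(1-t^2)^3\mathbf 1\{|t|\le1\}$, and let $(\Theta,X)$ have a joint density. In the setting of Theorem 1, with probability tending to one, $T_0^*-R^*$ has a pole on the real line. It is then not locally integrable, and its transform (4) is undefined.*

## 5. Discussion

The correction to the DK bias is negligible when $nh^{3+2\beta}\to\infty$. This includes the order $h\asymp n^{-1/(5+2\beta)}$ derived in [15], so the rates obtained there for DK are unaffected. Theorem 2 also shows that DK and OS have the same leading variance given $\mathbf X$.

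Two cases remain open. We have no expansion for the unpooled CE estimator when $v\to0$ but (7) fails. We also have none for the unlocalized OS estimator in those cases where it exists and $1/\phi_U$ is not a polynomial.

## Appendix A: Notations and two lemmas

Write $\mathbb E_{\mathbf X}$ for expectation given $\mathbf X$. A bar over a random quantity denotes its mean given $\mathbf X$.

**Lemma A.1.** *Let $F:\mathbb R^d\to\mathbb R$ be bounded, measurable and $C^3$ near $a$. Let $H$ be a sequence of random vectors with $\bar H\to a$ in probability and $\Sigma_n=\operatorname{Cov}(H\mid\mathbf X)=O_p(v)$. Then*
$$\mathbb E_{\mathbf X}F(H)=F(\bar H)+O_p(v),\qquad \operatorname{Var}\{F(H)\mid\mathbf X\}=O_p(v).$$
*If also $\Sigma_n/v\to\Sigma$ in probability and $\mathbb E_{\mathbf X}|H-\bar H|^4=O_p(v^2)$, these two $O_p(v)$ terms are, respectively,*
$$\tfrac12v\operatorname{tr}\{\nabla^2F(a)\Sigma\}+o_p(v)\qquad\text{and}\qquad v\,\nabla F(a)^\top\Sigma\,\nabla F(a)+o_p(v).$$

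*Proof.* Let $F_{k,y}$ be the Taylor polynomial of degree $k\le2$ at $y$. For $y$ near $a$ and **all** $z\in\mathbb R^d$,
$$|F(y+z)-F_{k,y}(z)|\le C|z|^{k+1}.$$
For small $z$ this is Taylor's theorem, and otherwise it follows from the boundedness of $F$.

Put $y=\bar H$ and $z=H-\bar H$, so that $\mathbb E_{\mathbf X}z=0$. The cases $k=1$ and $k=0$ bound the two $O_p(v)$ terms by $C\operatorname{tr}\Sigma_n$. Under the further assumptions, $k=2$ gives the expansion of the mean, because $\mathbb E_{\mathbf X}|z|^3=O_p(v^{3/2})$. The case $k=1$ shows that $F(H)-F(\bar H)-\nabla F(\bar H)^\top z$ has conditional second moment $O_p(v^2)$, which gives the variance. ∎

For bounded $q$ and $\ell\le2$, Chebyshev's inequality and $K_\ell\in L^2$ give
$$[q]_\ell:=\frac1n\sum_jq(X_j)K_{\ell,h}(X_j-x)=\int K_\ell(u)\,(qf)(x+hu)\,du+O_p\{(nh)^{-1/2}\}.$$
Hence, if $q$ is continuous at $x$,
$$[q]_\ell=\mu_\ell\,q(x)f(x)+o_p(1),\qquad [1]_1=O_p(h). \tag{A.1}$$
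The second claim uses $\mu_1=0$, $|f(y)-f(x)|\le C|y-x|$ and $nh^3\to\infty$.

**Lemma A.2.** *We have $\bar S_\ell=[1]_\ell$, $\bar T_\ell=[r]_\ell$ and $\operatorname{Cov}(V\mid\mathbf X)=O_p(v)$. In particular, $\bar V$ converges in probability to the point $a$ at which*
$$(S_0,S_1,S_2,T_0,T_1)=f(x)\,(1,0,\mu_2,\rho,0).$$
*Under Condition O, $\mathbb E_{\mathbf X}|V-\bar V|^4=O_p(v^2)$, and the coordinates of $V$ indexed by $(\alpha,k)$ and $(\alpha',\ell)$ have conditional covariance $v\,\eta(k,\ell)\langle\alpha\alpha'\rangle+o_p(v)$.*

*Proof.* Averaging over $U_j$ cancels the denominator in (3). Fourier inversion then gives $\mathbb E(k_{\ell j}\mid\Theta_j,X_j)=K_{\ell,h}(X_j-x)$, which yields the means.

Under Condition O, $|\phi_U(-t/h)|^{-1}\le Ch^{-\beta}(1+|t|)^\beta$. Under Condition S, it is at most $Ch^{\beta_0}\exp(h^{-\beta}/\gamma)$ for $|t|\le1$, and $\beta_0\ge\beta_2$. In both cases Plancherel's identity gives $\int K_{U,\ell}^2\le Cnhv$. Put $\Pi_j=\alpha_j\alpha_j'k_{kj}k_{\ell j}/(nv)$. Then
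$$\mathbb E\Pi_1=\frac1{nhv}\int K_{U,k}(u)K_{U,\ell}(u)\,\mathbb E\{\alpha\alpha'f_U(x+hu-X)\}\,du. \tag{A.2}$$
The same formula with absolute values gives $\mathbb E|\Pi_1|\le C$. Thus $\operatorname{Cov}(V\mid\mathbf X)=O_p(v)$.

Now assume Condition O, so that $nhv=h^{-2\beta}$. By dominated convergence and Plancherel's identity, $h^\beta K_{U,\ell}$ converges in $L^2$ to the inverse Fourier transform of $|t|^\beta\phi_{K_\ell}(t)/c$. So $h^{2\beta}K_{U,k}K_{U,\ell}$ converges in $L^1$ to a function with integral $\eta(k,\ell)$. As $f_U$ is bounded and continuous, (A.2) tends to $\eta(k,\ell)\langle\alpha\alpha'\rangle$.

By (3), $|k_{\ell j}|\le Ch^{-1-\beta}$. Hence $|\Pi_1|\le C/h$ and $\mathbb E\Pi_1^2\le C/h$, so $n^{-1}\sum_j\bar\Pi_j$ has variance $O\{1/(nh)\}$ and converges to the same limit. The required covariance is $v\,n^{-1}\sum_j\bar\Pi_j$ minus the contribution of the products of conditional means. That contribution is $O_p\{1/(nh)\}=o_p(v)$.

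Finally, independent centered real variables satisfy
$$\mathbb E\Big(\sum_j\zeta_j\Big)^4\le3\Big(\sum_j\mathbb E\zeta_j^2\Big)^2+\sum_j\mathbb E\zeta_j^4. \tag{A.3}$$
Apply this conditionally to each coordinate of $V-\bar V$. Its summands satisfy $\zeta_j^2\le C(nh^{1+\beta})^{-2}\le Cv$, so the fourth moment is $O_p(v^2)$. ∎

## Appendix B: Asymptotic properties of the deconvoluting kernel estimator

### B.1. The fit at the conditional mean

Write $r(y)=\rho+r'(x)(y-x)+q(y)(y-x)^2$ and $\tilde q(y)=(y-x)q(y)$. Since $|r|\le1$, both $q$ and $\tilde q$ are bounded. They are continuous at $x$, with $q(x)=r''(x)/2$ and $\tilde q(x)=0$. By Lemma A.2,
$$\bar T_0=\rho\bar S_0+hr'(x)\bar S_1+h^2[q]_2,\qquad \bar T_1=\rho\bar S_1+hr'(x)\bar S_2+h[\tilde q]_2 .$$
The terms in $r'(x)$ cancel in (1), and (A.1) gives
$$\Psi(\bar V)=\rho+\frac{h^2[q]_2\bar S_2-h[\tilde q]_2\bar S_1}{\bar S_0\bar S_2-\bar S_1^2}=\rho+\tfrac12\mu_2r''(x)h^2+o_p(h^2).$$
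Differentiating $r(y)=|r(y)|e^{i\{m(y)-m(x)\}}$ twice gives $\operatorname{Im}r''=\rho m''+2|r|'m'$ at $x$, where $|r|'=(m_1m_1'+m_2m_2')/\rho$. Therefore
$$\arg\Psi(\bar V)=\lambda_{\rm LL}h^2+o_p(h^2). \tag{B.1}$$

### B.2. Bias and variance

Let $F(V)=\arg(T_0S_2-T_1S_1)$. Near $a$, both $D$ and $S_2$ are positive, so
$$F=\arg\Psi=\operatorname{Im}\log(T_0-T_1S_1/S_2).$$
Lemmas A.1 and A.2, together with (B.1), prove the claims under Condition S.

For Condition O, put $f=f(x)$ and $z=T_0-\rho f$. Expanding the logarithm gives
$$F=\frac{\operatorname{Im}z}{\rho f}-\frac{\operatorname{Re}z\,\operatorname{Im}z}{\rho^2f^2}-\frac{S_1\operatorname{Im}T_1}{\mu_2\rho f^2}+O(|V-a|^3). \tag{B.2}$$
By the two lemmas, the linear term gives the variance $\tau^2v$. The two quadratic terms add $\lambda_0v$ and $\lambda_1v$ to (B.1), with errors $o_p(v)$. This proves all the claims for DK. ∎

The variable $S_2$ does not enter (B.2) up to second order, because a positive factor does not change an argument. This is why no term in $\eta(0,2)$ can occur.

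## Appendix C: Asymptotic properties of the complex error estimator

Put $s=\sigma_u/h$ and let $Z$ be standard normal. Under Condition S, $K_\ell(z)=(2\pi)^{-1}\int_{-1}^1e^{-itz}\phi_{K_\ell}(t)\,dt$ for all complex $z$. Since $\mathbb Ee^{tsZ}=1/\phi_U(-t/h)$, for real $u$ we have
$$\mathbb EK_\ell(u+isZ)=K_{U,\ell}(u),\qquad \mathbb E|K_\ell(u+isZ)|^k\le C\,\mathbb Ee^{ks|Z|}\le Ce^{k^2s^2/2}\quad(k=2,4). \tag{C.1}$$
The first identity is the known link between complex errors and deconvolution; see [14] and [15, Appendix E.2]. It shows that $V^{(b)}$ has mean $V$ given the data and $\mathbf X$, and hence mean $\bar V$ given $\mathbf X$.

*The pooled estimator.* Let $H=B^{-1}\sum_bV^{(b)}$. By (C.1),
$$\mathbb E_{\mathbf X}|H-V|^2\le\frac{Ce^{2s^2}}{nBh^2}=O(v^2).$$
Thus $\bar H=\bar V$ and $\operatorname{Cov}(H\mid\mathbf X)=O_p(v)$. Lemma A.1 with $F=\arg\Psi$, together with (B.1), proves the claims for CP.

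*The unpooled estimator.* Under (7), $e^{4s^2}\le n^{1-\varepsilon}$ for some $\varepsilon>0$ and large $n$, and $h^{-2}=O(\log n)$. A union bound, (A.3) and (C.1) give
$$\mathbb P\Big(\max_b|V^{(b)}-\bar V|>h^3\Bigm|\mathbf X\Big)\le\frac{CB}{h^{16}}\Big(\frac{e^{4s^2}}{n^2}+\frac{e^{8s^2}}{n^3}\Big)=o(h^6).$$
The function $\Psi$ is Lipschitz near $a$, and $\Psi(a)=\rho>0$. So when $\bar V$ is near $a$, we have $\arg\hat G_{\rm CE}=\arg\Psi(\bar V)+O(h^3)$ outside the event above. The boundedness of $\arg$ and (B.1) give the stated bias and variance. ∎

## Appendix D: Asymptotic properties of the one-step correction estimator

We show that $\Lambda(\chi R^*)$ acts as a deterministic shift of order $h^2$. The tool is the weighted Fourier algebra of Beurling [1].

### D.1. The correction term

Let $\mathcal A$ consist of the inverse Fourier transforms $A$ of functions $\phi_A$ for which
$$\|A\|_h=\frac1{2\pi}\int(1+h|t|)^\kappa|\phi_A(t)|\,dt<\infty,\qquad 0<h\le1 .$$
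Write $\|A\|$ when $h=1$, and sum over coordinates for vectors. These norms are complete. They are submultiplicative because $1+h|t+t'|\le(1+h|t|)(1+h|t'|)$. Moreover,
$$\sup|A|\le\|A\|_h\le\|A\|\le h^{-\kappa}\|A\|_h,\qquad |\Lambda A|\le C\|A\|,\qquad |\phi_U(t)|\le C(1+|t|)^{-\kappa}. \tag{D.1}$$
Set
$$N=(S_0^*,S_1^*,S_2^*,T_0^*,T_1^*),\qquad N_h=\mathbb EN,\qquad N_0=(f_W,0,\mu_2f_W,g^*,0).$$
Regard $\Phi=\chi R$, with $R$ as in (2), as a map of five functions.

*Smoothness of $\Phi$.* By Condition F and (D.1), $f_W\in C^k$ with $k=\lfloor\kappa\rfloor+2>\kappa+1$. Choose a compactly supported $p\in C^k$ that equals $1/(\mu_2f_W^2)$ on the support of $\chi$. Its transform is $O(|t|^{-k})$, so $p\in\mathcal A$. For some $\delta>0$ independent of $h$, the series
$$\frac\chi D=\chi p\sum_{j\ge0}\{p\,(\mu_2f_W^2-D)\}^j$$
has ratio of norm at most $1/2$ on the $\|\cdot\|_h$-ball of radius $2\delta$ about $N_0$. On that ball, $\Phi$ and its first two derivatives are therefore bounded in $\|\cdot\|_h$, uniformly in $h\le1$.

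*The mean.* By (5), the coordinates of $N_h$ have transforms $\phi_{K_\ell}(-ht)\phi_{f_W}(t)$ and $\phi_{K_\ell}(-ht)\phi_{g^*}(t)$. Here $\phi_{K_\ell}(-ht)\to\mu_\ell$ boundedly. Also $\phi_{K_1}(-ht)/h\to-it\mu_2$, with modulus at most $C|t|$. Dominated convergence gives, in $\|\cdot\|$,
$$N_h\to N_0,\qquad \mathbb ES_1^*/h\to\mu_2f_W',\qquad \mathbb ET_1^*/h\to\mu_2g^{*\prime}.$$
Every term of every partial derivative of $R$ contains a factor $S_1$ or $T_1$. Hence
$$\|h^{-2}\Phi(N_h)-\mu_2\chi P\|\to0,\qquad \|\Phi'(N_h)A\|\le Ch\|A\|\quad(A\in\mathcal A^5). \tag{D.2}$$

*The fluctuation.* Let $\Delta=N-N_h$. By (5), each coordinate of $\phi_\Delta(t)$ is $\phi_{K_\ell}(-ht)$ times a centered mean of $n$ independent bounded variables. Such a mean has eighth moment $O(n^{-4})$. The transform of $\bar\Delta$ has the same form, with an extra factor $\phi_U(t)$. Minkowski's integral inequality and (D.1) give
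$$(\mathbb E\|\Delta\|_h^8)^{1/8}+\mathbb E\|\bar\Delta\|\le\frac C{h\sqrt n}. \tag{D.3}$$

### D.2. Bias and variance

Let $\mathcal E=\{\|\Delta\|_h\le\delta\}$, and for large $n$ define
$$L=\Lambda\{\Phi'(N_h)\Delta\},\qquad Q=\{\Lambda\Phi(N)-\Lambda\Phi(N_h)-L\}\mathbf 1_{\mathcal E},\qquad H=T_0-\Lambda\Phi(N_h)-L-Q .$$
Then $H=\hat G_{\rm OS}$ on $\mathcal E$, and $\mathbb P(\mathcal E^c)\le C/(nh^2)=o(v)$. Since $\arg$ is bounded, replacing $\hat G_{\rm OS}$ by $H$ changes the bias and variance by $o_p(v)$.

By (D.1), (D.2) and Taylor's theorem,
$$|L|\le Ch^{1-\kappa}\|\Delta\|_h,\qquad |\bar L|\le Ch\|\bar\Delta\|,\qquad |Q|\le Ch^{-\kappa}\|\Delta\|_h^2 .$$
So (D.3) and (6) yield
$$(\mathbb E|L|^4)^{1/4}\le\frac{C}{h^\kappa\sqrt n}=o(\sqrt v),\qquad \mathbb E|\bar L|\le\frac C{\sqrt n}=o(h\sqrt v),\qquad (\mathbb E|Q|^4)^{1/4}\le\frac C{nh^{2+\kappa}}=o(v).$$

It follows that $H-\bar H$ differs from $T_0-\bar T_0$ by a term with conditional fourth moment $o_p(v^2)$. Lemma A.1 therefore applies to $\arg H$, with the covariance that Lemma A.2 gives for $T_0$. It also follows, using $h\sqrt v\le h^2+v$, that
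$$\bar H=[r]_0-h^2\mu_2\Lambda(\chi P)+o_p(h^2+v).$$

The real part of $[r]_0$ tends to $\rho f(x)$. Its imaginary part has mean $\frac12h^2\mu_2\operatorname{Im}(rf)''(x)+o(h^2)$. Since $|\operatorname{Im}r(y)|\le C|y-x|$, the imaginary part has variance $O(h/n)=o(h^4)$. Thus
$$\arg\bar H=\lambda_{\rm OS}h^2+o_p(h^2+v).$$
The second-order expansion of $\arg$ at $\rho f(x)$ consists of the first two terms of (B.2). Under Condition O these give the variance $\tau^2v$ and the additional bias $\lambda_0v$. Under Condition S, Lemma A.1 bounds both by $O_p(v)$. ∎

### D.3. Expanding the window

Suppose that $f_W>0$ everywhere and that $M$ and $\phi_M/\phi_U$ are integrable, so that the coefficient in [15] is defined. Then $P=(g^{*\prime\prime}-M)/2\in\mathcal A$.

Let $\chi_k=\chi_1(\cdot/k)$, where $\chi_1$ is smooth, compactly supported and equal to one near zero. The functions $\phi_{\chi_k}/(2\pi)$ form an approximate identity, so $\|\chi_kP-P\|\to0$. Hence there is a sequence of pairs $(\chi,I)$ along which $\Lambda(\chi P)\to\mathcal T_U(P)(x)$.

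For each pair, the $O_p(v)$ terms in D.2 are at most $C\,\mathbb E_{\mathbf X}|T_0-\bar T_0|^2+o_p(v)$, with $C$ independent of the pair. By a diagonal argument, if the pair advances slowly enough with $n$, then Theorems 1 and 2 hold with the coefficient of $h^2$ stated in [15].

## Appendix E: Proof of Proposition 3

Let $n\ge4$ and $u_j=(W_j-w)/h$. The kernel is real analytic, and integration by parts gives $u^4K(u)=(48/\pi)\cos u+o(1)$ as $|u|\to\infty$. Almost surely, then, $w^4S_0^*(w)$ is a nonzero sinusoid plus $o(1)$. So $S_0^*$ has a real zero, at which $D^*\le0$. At a fixed point where $f_W>0$, we have $D^*\to\mu_2f_W^2>0$ in probability. With probability tending to one, $D^*$ therefore has a real zero $w_0$, which depends only on the $W_j$.

We next show that, almost surely, $S_1^*$ shares no real zero with $S_\ell^*$ for $\ell\in\{0,2\}$. The analytic function
$$J(u,u')=K_1'(u)K_\ell'(u')-K_1'(u')K_\ell'(u)$$
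is not identically zero, because $K_1'$ is even, $K_\ell'$ is odd and neither vanishes identically. Almost surely, $w\mapsto J(u_1,u_2)$ has countably many zeros, and by independence $J(u_3,u_4)\ne0$ at each of them. A common zero would thus make $(u_1,\dots,u_n)$ a regular point of the set $\{\sum K_1(u_j)=\sum K_\ell(u_j)=0\}$. The regular points form a manifold of dimension $n-2$. The corresponding vectors $(hu_j+w)_{j\le n}$, $w\in\mathbb R$, form a Lebesgue null set, which proves the claim.

Since $S_0^*S_2^*=S_1^{*2}$ at $w_0$, both $S_1^*(w_0)$ and $S_0^*(w_0)$ are nonzero. The remaining factor in the numerator of $R^*(w_0)$ is
$$\frac1{nh}\sum_jY_jK(u_j)\{u_jS_0^*(w_0)-S_1^*(w_0)\}.$$
Almost surely the $u_j$ are distinct, and no difference $u_j-u_k$ with $j\neq k$ is a difference of two zeros of $K$. So at most two coefficients in this sum vanish. Given the $W_j$, the $Y_j$ are independent and have no atoms, so the sum is almost surely nonzero. Thus $R^*$ has a pole at $w_0$, whereas $T_0^*$ is analytic there. ∎
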